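# Average-Case Hardness of the Distribution of Mutual Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** The posterior distribution of mutual information under a Dirichlet prior is used to select features and to learn Bayesian nets. For a given $r\times s$ table its moments are cheap to approximate. We study the case in which the row variable is an unknown group of features and the data are drawn from the prior itself. From about $\sqrt{rs}$ samples the posterior identifies the group and decides whether the mutual information is zero. A polynomial-time algorithm does so from about $r\sqrt s$ samples. We show that, under the planted clique conjecture, no polynomial-time algorithm succeeds below $\min\{r\sqrt s,(rs)^{2/3}\}$ samples. This is a polynomial gap for every $s$, with a sharp exponent for $s\ge r^2$. The reduction simulates the Dirichlet prior exactly, by running a Pólya urn on the rows of an adjacency matrix. We obtain the same sharp exponents for finding the parents of a many-valued node in a Bayesian net whose tables all carry the uniform or Jeffreys prior. Bayesian structure learning is therefore hard on average even when its prior is correct.

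## 1 Introduction

Whether two variables should be linked in a Bayesian net is often decided from their mutual information $I$. Hutter [Hut01] proposed to base this decision on the posterior distribution of $I$ under a Dirichlet prior. He gave the exact mean, found independently in [WW93], and approximations to higher moments, all computable in time $O(rs)$ for an $r\times s$ table. The approach was applied to feature selection in [ZH02].

In both applications the table is not given. One has to find which $k$ of $N$ features matter. The Bayesian solution averages over all $\binom Nk$ candidates, and the question is whether its answer can be obtained quickly.

The known negative results concern specially built instances. Maximizing a Dirichlet score is NP-hard [Chi96], and related problems remain so in the large-sample limit [CHM04, BCGM24]. Parity functions hide their arguments from every test that looks at fewer than $k$ features [MOS04]. A table drawn from a Dirichlet prior has no such exact cancellations [Mee95, BFM24]: almost surely, each relevant feature is informative on its own. One might therefore hope that the posterior is tractable on data that follow the prior.

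We show that this hope fails, unless cliques of size $M^{1/2-\varepsilon}$ planted in a random graph on $M$ vertices can be detected efficiently. For a many-valued class variable we also determine the exponent of the sample size at which the problem becomes tractable.

The closest earlier result we know is that of Alon et al. [AAK+07]. They used planted cliques to show that testing almost $k$-wise independence is hard. Their hard distribution is read off the graph, and is not a draw from a prescribed prior. The use of adjacency rows as samples also appears in [BR13, FGR+17], and we borrow it. Counting coincidences in sparse tables is a standard device [Pan08], and our bound for polynomials follows the method of [Hop18, KWB19]. To our knowledge, the reduction to Dirichlet-distributed tables and the resulting thresholds are new.

Section 2 defines the model and Section 3 states the results. Section 4 recalls the urn representation of the prior. The algorithms are analyzed in Section 5, the reduction is given in Section 6, and the unconditional lower bounds in Section 7. Section 8 treats Bayesian nets, and Section 9 discusses what remains open.

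## 2 Mutual Information Distribution for Unknown Features

We observe $n$ i.i.d. samples $(X^l,Y^l)$ of a feature vector $X\in\{0,1\}^N$ and a label $Y\in\{1,\dots,s\}$. Fix a prior count $a>0$ per cell, so that $a=1$ is the uniform prior and $a=\frac12$ is Jeffreys' prior. Put $r=2^k$. The prior gives probability $\frac12$ to each of two hypotheses.

* $H_1$: A set $S$ of $k$ features is chosen uniformly. The $r\times s$ table $\pi$ of joint probabilities of $(X_S,Y)$ is Dirichlet with all parameters $a$. The other features are independent fair bits.
* $H_0$: All features are independent fair bits, independent of $Y$. The law of $Y$ has the same prior as under $H_1$, namely Dirichlet with all parameters $ar$.

We let $k\to\infty$ with
$$
r\le N\le r^{O(1)},\qquad 2\le s=r^{\sigma+o(1)},\qquad n=r^{\nu+o(1)},\tag{1}
$$
for constants $\sigma\ge0$ and $\nu>0$. The sizes $N,s,n$ are efficiently computable functions of $k$. Polynomial time means time $r^{O(1)}$, and algorithms may be randomized. We write "w.h.p." for "with probability tending to one". Logarithms are natural.

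Let $I$ be the mutual information of $X$ and $Y$. Under $H_0$ it is zero. Under $H_1$ it equals $I(\pi)$, whose mean is [Hut01]
$$
\psi(a+1)-\psi(as+1)-\psi(ar+1)+\psi(ars+1).
$$
The function $g(b)=\psi(b+1)-\log b$ decreases strictly to zero, and
$$
I(\pi)-I_*\to0\ \text{ in probability},\qquad I_*:=g(a)-g(as)\ge g(a)-g(2a)>0.\tag{2}
$$
To see this, write a symmetric Dirichlet vector with $t$ cells and parameter $b\ge a$ as $V_i/\sum V_i$, where the $bV_i$ are independent Gamma$(b)$ variables. Its divergence from the uniform vector is $\overline{V\log V}/\overline V-\log\overline V$, where bars denote averages. We have $EV=1$ and $E[V\log V]=g(b)$. Both variances are bounded and vanish as $b\to\infty$. The divergence is thus $g(b)+o(1)$ in probability if $t\to\infty$ or $b\to\infty$. Finally, $I(\pi)$ is this divergence for the table, minus those for its two margins.

For $a=1$ and $s=2$ one gets $I_*=\log2-\frac12$. By (2), any useful approximation of $p(I|\text{data})$ must distinguish $H_0$ from $H_1$.

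## 3 Results under the Dirichlet Prior

We first state what the posterior can achieve.

**Theorem 1.**

(a) *If $\nu<\frac{1+\sigma}2$, the total variation distance between the laws of the data under $H_0$ and $H_1$ tends to zero.*

(b) *If $\nu>\frac{1+\sigma}2$, the posterior probability of the true hypothesis, and under $H_1$ of the true set $S$, tends to one in probability. The distribution $p(I|\text{data})$ concentrates at $0$ under $H_0$ and at $I_*$ under $H_1$.*

The *planted clique problem* with parameter $\varepsilon\in(0,\frac12)$ is to distinguish, with error tending to zero, the random graph $G(M,\frac12)$ from the same graph with a clique added on $\lceil M^{1/2-\varepsilon}\rceil$ random vertices. The planted clique conjecture says that this cannot be done in polynomial time for any such $\varepsilon$ [Jer92, BR13]. Its strong form excludes time $M^{o(\log M)}$. Our main result is the following reduction.

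**Theorem 2.** *Let*
$$
\nu<\min\Big\{1+\frac\sigma2,\ \frac23(1+\sigma)\Big\}.\tag{3}
$$
*Suppose that, for a constant $c>0$ and all large $k$, an algorithm with running time $T$ does one of the following:*

* *it accepts with probability at least $c$ higher under $H_1$ than under $H_0$;*
* *it outputs $S$ with probability at least $c$ under $H_1$.*

*Then, for some $\varepsilon$, the planted clique problem can be solved in time $T\,r^{O(1)}$, where $M=r^{\Theta(1)}$.*

The right side of (3) exceeds $\frac{1+\sigma}2$ for every $\sigma$. Between the two, the posterior determines $I$ up to $o(1)$. Under the conjecture, no polynomial-time algorithm can even tell whether $I$ is zero. Under the strong form this extends to time $N^{o(k)}$, so exhaustive search is optimal up to a constant factor in the exponent.

The next theorem describes how samples can be traded for time.

**Theorem 3.** *Let $0\le\gamma\le1$ and $\nu_\gamma=1+\frac{\sigma-\gamma}2$.*

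(a) *If $\nu>\nu_\gamma$, an algorithm with running time $N^{\gamma k}r^{O(1)}$ w.h.p. outputs $S$ under $H_1$ and the empty set under $H_0$.*

(b) *If $\gamma>0$ and $\nu<\nu_\gamma$, then w.h.p. the labels have the following property. Every real polynomial $F$ of degree at most $\frac\gamma2k\log N$ in the feature bits satisfies*
$$
|E_1F-E_0F|\le o(1)\sqrt{\mathrm{Var}_0F},
$$
*uniformly in $F$. The moments are taken under $H_1$ and $H_0$, conditionally on the labels.*

Taking $\gamma=0$ in (a) gives polynomial time above $r\sqrt s$ samples. This matches (3) when $\sigma\ge2$. For $s=r^2$, for example, the posterior needs $r^{3/2}$ samples and efficient algorithms need $r^2$, up to factors $r^{\pm\varepsilon}$.

The irrelevant features have so far been fair bits. The last result concerns a net in which every table has the same Dirichlet prior, as in Cooper and Herskovits [CH92]. The features are $N$ binary root nodes with independent chances $\theta_u\sim\mathrm{Beta}(a,a)$. The node $Y$ has a uniformly random set $S$ of $k$ parents. The rows of its table are independent and Dirichlet with all parameters $a$. The role of $2^k$ is now played by the effective number of rows
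$$
r:=\exp(-k\,E\log c_u),\qquad c_u:=\theta_u^2+(1-\theta_u)^2.\tag{4}
$$
For the uniform prior, $r=e^{(2-\pi/2)k}\approx1.54^k$.

**Theorem 4.** *Consider this net under the scaling (1), with $r$ as in (4) and $\sigma>6$.*

(a) *If $\nu<\frac{1+\sigma}2$, every estimator finds $S$ with probability $o(1)$.*

(b) *If $\nu>\frac{1+\sigma}2$, the posterior probability of $S$ tends to one in probability.*

(c) *If $\nu<1+\frac\sigma2$, an algorithm that finds $S$ with probability bounded away from zero solves the planted clique problem, as in Theorem 2.*

(d) *If $\nu>1+\frac\sigma2$, the set $S$ can be found w.h.p. in polynomial time.*

By (b) and (c), finding the most probable net is hard on data drawn from the prior. The candidate graphs here are as simple as possible: each is a star with known centre and known edge directions. Section 8 also gives a hardness result for nets of binary variables under a BDeu prior.

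## 4 The Urn Representation

Put $B=ar$. Under $H_1$, the conditional laws of $X_S$ given the different labels are independent Dirichlet vectors of total weight $B$. They are also independent of the law of $Y$. We may therefore draw the labels first and then use one Pólya urn for each label [BM73].

Let $h_l$ be the number of samples before $l$ with the same label as sample $l$. With probability
$$
p_l=\frac{h_l}{B+h_l}\tag{5}
$$
the vector $X^l_S$ is copied from one of these samples, chosen uniformly. Otherwise it is a fresh uniform vector.

Copying divides the samples into *clusters*, which carry independent uniform vectors. On any $w$ samples with a common label, the clusters are distributed as the cycles of a random permutation $\omega$ with
$$
\Pr(\omega)=\frac{B^{c(\omega)}}{B(B+1)\cdots(B+w-1)}\le B^{c(\omega)-w}.\tag{6}
$$
Here $c(\omega)$ is the number of cycles. This is the Ewens distribution [Pit06, Ch. 3].

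Let $m$ be the number of pairs of samples with equal labels, and let $n_y$ be the count of label $y$. Under both hypotheses, w.h.p.
$$
m\le kn^2/s,\qquad \max_y n_y\le k+2^{\sigma+2}n/s.\tag{7}
$$
The first bound follows from $Em=\binom n2\frac{B+1}{Bs+1}\le n^2/s$. For the second, the $k$th factorial moment of $n_y$ is at most $(2n/s)^k$ once $B\ge k$. Markov's inequality bounds the total failure probability by $s\,2^{-(\sigma+1)k}\to0$.

## 5 Finding the Relevant Features

We prove Theorem 3(a). Put
$$
j=\max\{1,\lceil\gamma k\rceil\},\qquad t=s2^{j-1}=r^{\sigma+\gamma+o(1)},\qquad b=ar/2^j=r^{1-\gamma+o(1)}.
$$
By discarding samples we may assume that $\nu=\nu_\gamma+\varepsilon$ with $\varepsilon>0$, and that $\nu\ne\sigma+\gamma$. With $c_0=\frac a{4(2a+1)}$, set
$$
(h,L)=\begin{cases}(\lfloor n/8t\rfloor,\ \lceil c_0t\rceil)&\text{if }\nu>\sigma+\gamma,\\ (2,\ \lceil n^2/kt\rceil)&\text{if }\nu<\sigma+\gamma,\end{cases}
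\qquad \mu=\frac{h-1}{2b+1}.
$$
In both cases
$$
\mu\sqrt L=r^{\varepsilon+o(1)}.\tag{8}
$$

**The test.** For a feature $u$ and a set $U$ of $j-1$ other features, divide the samples into $t$ strata according to $(X_U,Y)$. If at least $L$ strata contain $h$ or more samples, take the first $L$ such strata and the first $h$ samples in each. For the $i$th of them put
$$
W_i=\frac1h\Big(\sum_l(-1)^{X_u^l}\Big)^2.
$$
Flag $u$ if $\sum_{i=1}^L(W_i-1)\ge k^3\sqrt L$. The algorithm tries all $(u,U)$ and outputs the flagged features. This takes time $N^jr^{O(1)}$.

**Irrelevant features.** If $u$ is irrelevant, its signs are fair and independent of the strata. The $W_i-1$ are then independent, centred and subexponential with an absolute constant. By Bernstein's inequality a given test flags $u$ with probability $e^{-\Omega(k^3)}$. There are $e^{O(k^2)}$ tests, so w.h.p. no irrelevant feature is flagged.

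**Relevant features.** Fix $u\in S$ and $U\subset S\setminus\{u\}$. It suffices to show that this test flags $u$ with probability $1-o(1/k)$.

We first check that there are enough occupied strata. Their probabilities are $G_i/\sum G_i$, with $G_i$ independent Gamma$(2b)$ variables. The Paley–Zygmund and Chebyshev inequalities give
$$
\Pr(G_i\ge b)\ge\max\{2c_0,\ 1-2/b\}.
$$
Chebyshev's inequality now shows that, with probability $1-O(1/tb)$, at least $c_0t$ of the $G_i$ exceed $b$ and $\sum G_i\le4bt$. Note that $tb=ars/2$. On this event at least $c_0t$ strata have probability at least $1/4t$.

If $\nu>\sigma+\gamma$, each of these strata receives at least $h$ samples by Chernoff's bound. If $\nu<\sigma+\gamma$, look only at a Poisson$(n/2)$ number of the samples. These strata are then occupied at least twice independently, each with probability $\Omega(n^2/t^2)$. Since $n^2/t=r^{2-2\gamma+2\varepsilon+o(1)}$, at least $L$ of them are so occupied. In both cases the failure probability is $e^{-r^{\Omega(1)}}$.

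Now condition on the values of $(X_U,Y)$ in all samples. The chances of $X_u$ in the different strata are independent Beta$(b,b)$ variables. The mean sign $\xi$ in a stratum satisfies
$$
E\xi^2=\frac1{2b+1},\qquad E\xi^4\le\frac3{(2b+1)^2}.
$$
Hence the $W_i$ are independent, with $EW_i=1+\mu$ and $EW_i^2=O(1+\mu^2)$. By (8) and Chebyshev's inequality, the test fails with probability $O(1/L)+r^{-2\varepsilon+o(1)}$. This is $o(1/k)$ if $L\ge k^2$.

If $L<k^2$, then $\sigma=\gamma=0$, $b=ar/2$ and $h/b=r^{\varepsilon+o(1)}$. The density of $\xi$ is $O(\sqrt b)$. So with probability $1-O(k^{-2})$ the first stratum has $|\xi|\ge k^{-2}b^{-1/2}$ and $\sqrt{W_1}\ge\sqrt h\,|\xi|-k$. Then
$$
\sum_i(W_i-1)\ge W_1-L\ge r^{\varepsilon-o(1)},
$$
and $u$ is flagged. This proves Theorem 3(a). ∎

Theorem 1(b) follows by taking $\gamma=1$. The expected posterior probability of the algorithm's answer equals the probability that this answer is correct, which tends to one. By (2), the same argument applies to the estimate of $I$ that is $0$ when nothing is flagged and $I_*$ otherwise. ∎

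## 6 Exact Reduction from Planted Clique

The urn (5) copies the coordinates in $S$ and draws all others afresh. We have to perform this step without knowing $S$. An adjacency row of a clique vertex lets us do so: it is constant on the clique and uniform elsewhere.

**Lemma 5.** *Suppose we have a supply of independent rows $e\in\{0,1\}^N$. With probability $p$ a row is zero on $S$ and uniform elsewhere. Otherwise it is uniform. Given labels with $\max_lp_l\le p$, one can generate features with exactly their conditional law under $H_1$, given $S$ and the labels. The procedure does not use $S$, and it consumes at most $\min\{n,m\}$ rows. If it is supplied with uniform rows, it generates the conditional law under $H_0$.*

*Proof.* Treat $l=1,\dots,n$ in turn. With probability $1-p_l/p$, draw $X^l$ uniformly. Otherwise choose a uniform earlier sample $l'$ with the same label, take a new row $e$, and put
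$$
X^l=X^{l'}\oplus e,\tag{9}
$$
where $\oplus$ is addition modulo two.

Condition on the earlier samples. With probability $(p_l/p)\,p=p_l$, a row of the first kind is used. Then $X^l_S=X^{l'}_S$ and the other coordinates are uniform. In every other case $X^l$ is uniform. This is the urn (5). With uniform rows, $X^l$ is always uniform. A row is used only if $h_l>0$, which happens for at most $\min\{n,m\}$ samples. ∎

**Choice of the graph size.** Put
$$
\alpha=\min\{\nu,2\nu-\sigma\},\qquad\beta=\min\{1,1+\sigma-\nu\}.
$$
On the event (7), Lemma 5 needs at most $r^{\alpha+o(1)}$ rows, and $\max_lp_l\le r^{-\beta+o(1)}$. Condition (3) gives $\beta>0$ and $\alpha<2\beta$. Indeed, the latter reads $\nu<1+\sigma/2$ when $\nu\le\sigma$, and $\nu<\frac23(1+\sigma)$ when $\nu>\sigma$. We can therefore choose $\beta'$ and $\lambda$ with
$$
\tfrac12\max\{\alpha,0\}<\beta'<\beta,\qquad\max\{\alpha,\beta'\}<\lambda<2\beta'.\tag{10}
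$$

Given a graph on $M$ vertices, choose $k$ so that $M=r^{\lambda+o(1)}$. Consider cliques of size $K=\lceil M^{1-\beta'/\lambda}\rceil$. By (10), the exponent lies strictly between $0$ and $\frac12$. Put
$$
p=K/M=r^{-\beta'+o(1)},\qquad N_0=\lfloor k/p\rfloor.
$$
Since $\beta'<1$, we have $N_0\le N$ for large $k$.

Set aside $k$ *column blocks* of $N_0$ vertices and $k$ *row blocks*, each large enough for one use of Lemma 5. All blocks are disjoint. By (10), they contain $q=o(M)$ vertices in total. Drawing $q$ balls from a two-colour urn of size $M$ with or without replacement gives laws at total variation distance at most $4q/M$ [DF80]. At a cost of $o(1)$ we may thus assume that, in the planted case, each vertex we use is in the clique independently with probability $p$.

**One run.** A run uses one column block and one row block. Assign the $N_0$ column vertices to uniformly random distinct features. Each row vertex defines a row $e$, with $e_u=0$ if it is adjacent to the vertex of feature $u$, and $e_u=1$ if not. Fill the remaining coordinates with fresh fair bits. Draw labels from their prior, apply Lemma 5, and pass the data to the given algorithm. If (7) fails, which has probability $o(1)$, the run rejects.

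If there is no clique, the data follow $H_0$. If the column block contains exactly $k$ clique vertices, their features form a uniform $k$-set $S$, and the data follow $H_1$.

**Amplification.** Suppose the algorithm accepts with probability $\alpha_0$ under $H_0$ and at least $\alpha_0+c$ under $H_1$. Estimate $\alpha_0$ by simulating $H_0$. For each column block make $k$ runs, one with each row block. Given the clique vertices in the column block, these runs are independent. Report a clique if, for some column block, the acceptance frequency exceeds the estimate of $\alpha_0$ by $c/2$.

Without a clique, Hoeffding's inequality and a union bound over the $k$ blocks show that this happens with probability $o(1)$. With a clique, each column block independently contains exactly $k$ clique vertices with probability $\Omega(k^{-1/2})$. So w.h.p. some block does, and that block w.h.p. triggers the report.

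Suppose finally that the algorithm outputs $S$ with probability at least $c$. It can ignore extra samples, so we may assume $\nu>\frac{1+\sigma}2$ while keeping (3). Given its output $\hat S$, apply the test of Section 5 with $\gamma=1$, any $u\in\hat S$ and $U=\hat S\setminus\{u\}$. Accept if $u$ is flagged. This accepts with probability $o(1)$ under $H_0$ and at least $c-o(1)$ under $H_1$, so the preceding case applies. Theorem 2 is proved. ∎

## 7 Second Moments

Fix the labels and take two independent copies of the cluster partition. Call a set of samples *even* if it meets every cluster of both copies in an even number of elements. The even sets form a vector space over $\mathbb F_2$. Let $\Delta$ be its dimension.

**Lemma 6.** *Let the urns have any weight $B>0$, and let $\tau=2^j$ for an integer $j\ge1$. If $\delta:=8e^4\tau m/B^2\le\frac12$, then $E\tau^\Delta\le e^\delta$.*

*Proof.* The expectation factors over the labels. Consider a label with $h\ge2$ samples, and put $x=\sqrt\tau/B$. Since $h^2\le4\binom h2\le4m$, we have $e^2xh\le\frac12$.

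The quantity $\tau^\Delta$ counts $j$-tuples of even sets. We group the tuples by their union. Fix a union of $w\ge1$ samples, on which the two partitions have $c$ and $c'$ clusters. No cluster can meet the union in just one sample. Hence $w\ge2$ and $c,c'\le w/2$.

Regard the $w$ samples as the edges of a bipartite multigraph on these $c+c'$ clusters. Its even sets form its cycle space. The graph has at most $(c+c')/2$ components, so this space has dimension at most $w-(c+c')/2$. By (6), the expected number of tuples with the given union is at most
$$
\Big(\sum_{\omega:\ c(\omega)\le w/2}x^{w-c(\omega)}\Big)^2.
$$
Summing over all permutations,
$$
\sum_\omega(1/w)^{w-c(\omega)}=\prod_{i<w}(1+i/w)\le e^{w/2}.
$$
As $xw\le1$, the squared sum is at most $(exw)^w$. There are at most $(eh/w)^w$ possible unions. The factor of this label is therefore at most
$$
1+\sum_{w\ge2}(e^2xh)^w\le1+2e^4x^2h^2\le\exp\Big(8e^4x^2\binom h2\Big).
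$$
Labels with fewer than two samples contribute the factor one. Multiplying over the labels proves the lemma. ∎

For a set $T$ of pairs $(l,u)$, put $\chi_T=\prod_{(l,u)\in T}(-1)^{X^l_u}$. These functions form an orthonormal basis under $H_0$. Under $H_1$, condition on $S$ and on the clusters. Then $\chi_T$ has mean one if $T$ involves only features in $S$ and, for each feature, contains an even number of samples from every cluster. Otherwise its mean is zero.

**Proof of Theorem 1(a).** For fixed $S$, Parseval's identity shows that one plus the $\chi^2$-divergence from $H_0$ equals
$$
\sum_T E_1[\chi_T|S]^2=E\,r^\Delta.
$$
If $\nu<\frac{1+\sigma}2$, then (7) gives $m=o(r)$. Lemma 6 with $\tau=r$ shows that the divergence tends to zero. Averaging the total variation distance over $S$ and the labels gives the claim. ∎

**Proof of Theorem 3(b).** Put $j=\lceil\gamma k\rceil$, $\tau=2^j$ and $d=\frac j2\log N$. By (7) and $\nu<\nu_\gamma$, Lemma 6 gives $E\tau^\Delta\le2$. For independent copies $S$ and $S'$,
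$$
\sum_{|T|\le d}(E_1\chi_T)^2=E\,A_{|S\cap S'|},
$$
where $A_i$ is the expected number of $i$-tuples of even sets of total size at most $d$. Clearly $A_0=1$, and $A_i\le2$ for $i\le j$.

For $i>j$, put $\rho=(j\log2)/i<1$, so that $(1+\rho)^i\le\tau$. An element of a binary vector space of dimension $\Delta$ is determined by a suitable set of $\Delta$ coordinates. Hence $\sum_{Z\text{ even}}\rho^{|Z|}\le(1+\rho)^\Delta$, and
$$
A_i\le\rho^{-d}E(1+\rho)^{i\Delta}\le2\rho^{-d}\le2e^{di/j}=2N^{i/2}.
$$
The third inequality uses $\log z\le z/e$. Since $\Pr(|S\cap S'|=i)\le(k^2/N)^i$, we obtain
$$
\sum_{0<|T|\le d}(E_1\chi_T)^2\le2\sum_{i\ge1}\big(k^2/\sqrt N\big)^i\to0.
$$
Expanding $F$ in the $\chi_T$ and applying the Cauchy–Schwarz inequality completes the proof. ∎

## 8 Generalization to Bayesian Nets

We now prove Theorem 4, with $r$ given by (4). Since $\sigma>6$, we have $1+\sigma/2<2\sigma/3$. Discarding samples in (b) and (d), we may assume throughout that $\nu<2\sigma/3$, so that $n^3=o(s^2)$.

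Put
$$
w=\prod_{u\in S}c_u,\qquad p_*=\frac w{a+w}.
$$
By the law of large numbers and the bound $\Pr(1-c_u\le z)=O(z^a)$, w.h.p.
$$
p_*=r^{-1+o(1)},\qquad\min_{u\in S}(1-c_u)\ge k^{-2/a}.\tag{11}
$$

Two given samples share a label with probability $O(1/s)$, and three with probability $O(1/s^2)$. So w.h.p. no label occurs three times, and the number $m$ of equal-label pairs is at most $kn^2/s$. Below, "pair" always means an equal-label pair.

If $2\nu>\sigma$, then also $m=\Omega(n^2/s)$ w.h.p. To see this, generate the labels with one urn for each row of the table of $Y$. Each label is a copy with probability at most $n/as=o(1)$. So w.h.p. at least $n/2$ labels are fresh, and these are i.i.d. uniform. Their coincidences are pairwise independent, so Chebyshev's inequality applies.

For a pair, let $A_u$ indicate that its two samples agree on feature $u$. Given $\theta$, $S$ and the labels, define a law $Q$ for the features as follows.

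1. Unpaired samples are drawn independently from the product law $\mu_\theta$ of the roots.
2. Each pair is independently *marked* with probability $p_*$.
3. The $A_u$ are independent Bernoulli$(c_u)$ variables, except that a marked pair has $A_u=1$ for all $u\in S$.
4. The two values of feature $u$ in a pair are two independent Bernoulli$(\theta_u)$ bits conditioned on $A_u$.

**Lemma 7.** *If no label occurs three times, the conditional law of the features is within total variation distance $O(n^{3/2}/s)$ of $Q$.*

*Proof.* Let $n_z$ count the samples with $X_S=z$, and let $C$ count the pairs that agree on $S$. Integrating out the table of $Y$ gives
$$
\Pr(\text{labels}\,|\,\text{features})=s^{-n}(1+1/a)^Ce^{-G},\qquad G=\sum_z\sum_{i<n_z}\log\Big(1+\frac i{as}\Big).
$$
For one pair, the measure
$$
\mu_\theta(x)\mu_\theta(x')\big(1+a^{-1}\mathbf 1\{x_S=x'_S\}\big)
$$
is a mixture of the unmarked and marked laws with weights $1$ and $w/a$. So $Q$ is proportional to $\mu_\theta^{\otimes n}(1+1/a)^C$, and the true conditional law is proportional to $e^{-G}Q$.

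Changing one sample changes $G$ by at most $n/as$. Under $Q$, the pairs and the unpaired samples are independent. The bounded differences inequality [McD89] gives
$$
E_Qe^{-2(G-E_QG)}\le e^{O(n^3/s^2)},
$$
while Jensen's inequality gives $E_Qe^{-(G-E_QG)}\ge1$. The $\chi^2$-divergence from $Q$ is therefore $O(n^3/s^2)$. ∎

Let $\hat c_u$ be the plug-in estimate of $c_u$ from all $n$ samples. By Hoeffding's inequality, w.h.p. $|\hat c_u-c_u|\le k/\sqrt n$ for all $u$.

**Proof of (a).** Here $mp_*\to0$ in probability, so w.h.p. no pair is marked. Given $m$, the label sequence is uniform among those with $m$ pairs and no triple. Up to an error $o(1)$, the data can thus be generated from $\theta$ and $m$ alone. Since $S$ is independent of $\theta$ and $m\le n$, the success probability is at most $(n+1)/\binom Nk+o(1)\to0$.

**Proof of (b).** Fix $0<\varepsilon<2\nu-\sigma-1$ and put $L=\lceil r^\varepsilon\rceil$. Say that a $k$-set $S'$ *passes* if, for each $u\in S'$:

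* at least $L$ pairs agree on $S'\setminus\{u\}$, and
* among the first $L$ of these, the frequency of $A_u=1$ is at least $\hat c_u+3L^{-1/4}$.

For $u\notin S$, the tested bits are independent Bernoulli$(c_u)$ variables. The probability that any such frequency exceeds $c_u+L^{-1/4}$ is at most
$$
kN^ke^{-2\sqrt L}=e^{-r^{\Omega(1)}}.\tag{12}
$$
So w.h.p. no wrong set passes.

For $S'=S$, w.h.p. there are more than $L$ marked pairs. Under $Q$ the tested bits are independent with mean
$$
\frac{w+w/a}{w/c_u+w/a}=c_u+\frac{c_u(1-c_u)}{a+c_u}.
$$
By (11), $S$ passes w.h.p. We thus have a consistent estimator, and (b) follows as in Section 5.

**Proof of (d).** Now $m\ge r^{2+\Omega(1)}$ w.h.p. Under $Q$, the mean of $A_u$ is $c_u$ for $u\notin S$ and $c_u+p_*(1-c_u)$ for $u\in S$. Output the features whose agreement frequency over all pairs exceeds $\hat c_u+3k/\sqrt m$. By (11) and Hoeffding's inequality, this set is $S$ w.h.p.

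**Proof of (c).** We may assume $\nu>\frac{1+\sigma}2$. Choose $\alpha$ with $2\nu-\sigma<\alpha<2$, and put $\beta=1$ and $m_0=\lceil r^\alpha\rceil$. Choose $\beta'$, $\lambda$, $p$ and $k$ column blocks as in Section 6, together with one row block of $m_0$ vertices.

For each column block, construct rows $e$ as before and draw $\theta$ from its prior. Then make one run for every $m\le\min\{m_0,n/2\}$ and every multiple $p'\le p$ of $1/(km_0)$, as follows.

1. Draw a uniform label sequence with $m$ pairs and no triple. Draw the unpaired samples from $\mu_\theta$.
2. Give each pair its own graph row $e$ with probability $p'/p$, and a fresh uniform row otherwise.
3. Set $A_u=1$ if $e_u=0$. If $e_u=1$, set $A_u=1$ with probability $2c_u-1$. Draw the values of the pair given the $A_u$.
4. Run the algorithm. Report a clique if its output passes the test in (b), with the known $c_u$ in place of $\hat c_u$.

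A fair bit $e_u$ produces a Bernoulli$(c_u)$ bit $A_u$. So without a clique, (12) bounds the probability of a report in each run. There are only polynomially many runs, so w.h.p. nothing is reported.

With a clique, w.h.p. some column block contains exactly $k$ clique vertices. For the first such block, $(\theta,S)$ has the prior law. For the purpose of analysis, draw $m$ from its true conditional law given $(\theta,S)$, and let $p'$ be $p_*$ rounded down to the grid. W.h.p. $m\le m_0$ and $p_*\le p$, so this run is among those performed.

The run generates $Q$ with $p'$ in place of $p_*$. This changes the law by at most $m|p'-p_*|\le1/k$ in total variation. By Lemma 7, the algorithm outputs $S$ in this run with probability bounded away from zero, and $S$ passes w.h.p.

Repeating the whole procedure $k$ times on disjoint vertices raises the detection probability to $1-o(1)$. It still uses only $o(M)$ vertices. Theorem 4 is proved. ∎

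**Binary nets with the BDeu prior.** Take $s=2$ and equivalent sample size $D=2ar$. Let the graph be either empty, or complete on $S\cup\{Y\}$ with all other nodes isolated. The BDeu prior [HGC95] then gives the model of Section 2 with one change: each irrelevant feature has its own Beta$(D/2,D/2)$ chance. Theorems 1(b) and 2 remain valid for this model, as we now check.

For Theorem 1(b), discard samples so that $\nu<1$. The test of Section 5 with $\gamma=1$ then has $h=2$ and $L=O(D)$. The mean sign $\xi$ of an irrelevant feature satisfies $E\xi^{2k}\le(2k/D)^k$. So w.h.p. $\xi^2\le k^2/D$ for all of them. This shifts the mean of the test statistic by $O(k^2)$, which is negligible against the threshold $k^3\sqrt L$.

For Theorem 2, draw the $N-N_0$ padding features from their correct law. At most $N_0$ irrelevant features are then still fair. Apply Lemma 6 to each of them, with one urn of weight $D$ and $\tau=2$. The total $\chi^2$-divergence is at most $\exp(O(N_0n^2/D^2))-1$. This tends to zero, because $N_0=r^{\beta'+o(1)}$ and $n/D\le r^{-\beta+o(1)}$. The acceptance probability of each run therefore changes by $o(1)$, and the proof in Section 6 applies.

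## 9 Range of Validity

Theorems 1 and 3 and parts (a), (b) and (d) of Theorem 4 are unconditional. Theorem 2 and Theorem 4(c) are reductions, and they imply hardness only under the planted clique conjecture. All thresholds are determined up to factors $r^{\pm\varepsilon}$.

The results concern tables with more cells than samples, and $k=\Theta(\log N)$. For bounded $k$, exhaustive search takes polynomial time.

One range remains open. For $\sigma<2$, the reduction stops at $(rs)^{2/3}$ samples, while the efficient algorithm starts at $r\sqrt s$. Between the two, Theorem 3(b) excludes polynomials up to a degree of order $\log^2r$. This is evidence of hardness, but it is not a bound on all algorithms.

We conjecture that $r\sqrt s$ is the computational threshold for every $s$. For a bounded number of labels, efficient algorithms would then need about as many samples as the table has cells, although the posterior has settled the question after about the square root of that number.
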